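# On the price of unknown curvature: when stochastic gradients reach Takeuchi's rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically, the number of samples needed to minimize an expected loss is set by Takeuchi's trace $\mathrm{Tr}(\mathbf H^{-1}\mathbf S)$, where $\mathbf H$ is the Hessian and $\mathbf S$ the covariance of the gradients. We study finite accuracy $\varepsilon$, for methods that see one gradient per sample. Consider convex losses in dimension $d$ whose mean is $C^2$ and Lipschitz on a bounded domain, with $\mathbf S\preceq\sigma^2\mathbf H$ on the $\varepsilon$-optimal set. We show that the worst-case number of gradients is $d(1+\sigma^2/\varepsilon)$, up to logarithmic factors. When $\mathbf S\propto\mathbf H$, its noise term is Takeuchi's rate. Without alignment, that rate can be out of reach even under additive isotropic Gaussian noise. We construct smooth, strongly convex problems whose trace is at most $\tau$ on the whole initial sublevel set. A Newton method with exact Hessians solves them with $O(\tau/\varepsilon)$ samples, while every gradient method needs $\Omega((d/\log d)^{1/3}\tau/\varepsilon)$.

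## 1 Introduction

We wish to minimize an expected loss
$$f(\theta)=\mathbb E_z[\ell(\theta,z)],\qquad \theta\in\mathbb R^d,$$
whose minimum value is $f^*$. A *gradient method* repeatedly picks a point $\theta_t$ and receives $\nabla\ell(\theta_t,z_t)$ for a fresh sample $z_t$. It learns nothing else about the sample, but may use randomness and unlimited computation. Stochastic gradient, momentum, Adam, and preconditioners built from past gradients all fit this description.

Let $\mathbf H(\theta)=\nabla^2f(\theta)$ and $\mathbf S(\theta)=\mathrm{Cov}[\nabla\ell(\theta,z)]$. On a fixed regular problem, the excess loss of the empirical minimizer after $n\to\infty$ samples is of order $\mathrm{Tr}(\mathbf H^{-1}\mathbf S)/n$, the criterion of Takeuchi (1976). Averaged stochastic gradient matches it (Polyak and Juditsky, 1992), which suggests that Hessians cannot save samples.

Thomas et al. (2020) argued that both optimization and generalization should be understood through this pair of matrices. They observed that noise and curvature are nearly proportional in trained networks, and found on quadratics that this regime suits Newton's method. This leaves two questions. Away from quadratics and from the limit $n\to\infty$, which function of $\mathbf H$ and $\mathbf S$ governs the cost of optimization? And when does knowing the curvature reduce that cost?

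Our contributions are as follows.

- For convex losses, we determine the worst-case cost of gradient methods up to logarithms. It is governed by $d\,\lambda_{\max}(\mathbf H^{-1}\mathbf S)$ on the $\varepsilon$-optimal set. No strong convexity, bound on the Hessian, or self-concordance is needed.
- The same algorithm fits an exponential family with bounded parameters and statistics from $\tilde O(d+d/\varepsilon)$ draws of the model.
- Under additive Gaussian noise, we prove a polynomial gap in sample size between all gradient methods and a second-order method. The gap is multiplicative and persists however large the noise is.

Measured in worst-case samples, Hessians therefore bring little when noise and curvature are aligned. They can bring a polynomial factor when the two are not.

## 2 Noise relative to curvature: definitions and examples

Let $L_\varepsilon$ be the set of feasible $\theta$ with $f(\theta)\le f^*+\varepsilon$. A method *solves* the problem if it returns a point of $L_\varepsilon$ with probability at least $2/3$. We summarize the two matrices by
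$$\sigma^2=\inf\{s\ge0:\ \mathbf S(\theta)\preceq s\,\mathbf H(\theta)\text{ on }L_\varepsilon\},\qquad \tau=\sup_{\theta\in L_\varepsilon}\mathrm{Tr}\big(\mathbf H(\theta)^{-1}\mathbf S(\theta)\big).$$
We assume $\sigma^2<\infty$ and use the pseudo-inverse where $\mathbf H$ is singular. In our statements, $\sigma^2$ and $\tau$ may also stand for upper bounds known to the method. The letters $c,C$ denote positive absolute constants.

We always have $\sigma^2\le\tau\le d\sigma^2$. The ratio $\rho=d\sigma^2/\tau\in[1,d]$ measures misalignment. It equals one if $\mathbf H$ is invertible and $\mathbf S\propto\mathbf H$ on $L_\varepsilon$.

**Example 1 (Gaussian mean).** Take $\ell=\frac12\|\theta-z\|^2$ with $z\sim\mathcal N(\theta^*,\sigma^2\mathbf I)$, so that $\rho=1$. By the classical minimax bound, $c\,d\sigma^2/\varepsilon$ samples are necessary, even though the Hessian is known.

**Example 2 (Heavy-tailed least squares).** Take $\ell=\frac12(y-x^\top\theta)^2$, with a feasible unconstrained minimizer $\theta^*$. Suppose that $\mathbb E[(y-x^\top\theta^*)^2\mid x]\le s^2$ and that $\mathbb E(x^\top v)^4\le\kappa_4(\mathbb E(x^\top v)^2)^2$ for all $v$. Cauchy–Schwarz gives $\sigma^2\le2s^2+4\kappa_4\varepsilon$, whatever the conditioning of the inputs.

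**Example 3 (Exp-concave losses).** If every sample satisfies $\nabla\ell\nabla\ell^\top\preceq s\nabla^2\ell$, then $\sigma^2\le s$. Our condition asks for this only in expectation, after centering, and near the optimum.

Proofs are deferred to the appendix.

## 3 What gradient methods can achieve

### 3.1 Convergence rate

**Theorem 1 (Upper bound).** *Let the feasible set $K\subset\mathbb R^d$ be a convex body of diameter $D$. Suppose that, on a neighborhood of $K$, each $\ell(\cdot,z)$ is convex and differentiable, $f$ is $C^2$, and $\mathbb E\nabla\ell=\nabla f$. Suppose that $f$ is $G$-Lipschitz on $K$ and that $\mathbf S\preceq\sigma^2\mathbf H$ on $L_\varepsilon$, where $\varepsilon\le GD$. Then a gradient method given $K,G,\sigma^2,\varepsilon$ solves the problem with*
$$n\le C\,d\,\Lambda^3\Big(1+\frac{\sigma^2\Lambda^2}{\varepsilon}\Big)\quad\text{gradients},\qquad\Lambda=\log\frac{e\,d\,GD}{\varepsilon}.$$

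Equivalently, $n=\tilde O(d+\rho\,\tau/\varepsilon)$. The Hessian may vanish or vary arbitrarily fast, and the noise may have infinite variance outside $L_\varepsilon$. In Example 2, the bound is $\tilde O(d\kappa_4+ds^2/\varepsilon)$.

Bach and Moulines (2013) obtained the rate $d\sigma^2/n$ for least squares from a condition of this type. Streaming methods that compete with the empirical minimizer have guarantees after a burn-in polynomial in a condition number (Frostig et al., 2015; Jain et al., 2018; Jiang and Pananjady, 2026). Online methods reach $1/n$ rates under exp-concavity (Hazan et al., 2007) or a global Bernstein condition on linearized losses (Koolen et al., 2016). They need bounded gradients and pay linearly for $GD$. Stochastic cutting planes remove that dependence but have noise terms of order $1/\varepsilon^2$ (Marsden et al., 2025).

Our algorithm is a center-of-gravity method with soft cuts, related to probabilistic bisection (Horstein, 1963) and to the density updates of Paes Leme et al. (2022). It rests on one observation. On a segment from a good point to a bad one, the slope of $f$ can double only logarithmically many times. Somewhere inside $L_\varepsilon$ the curvature along the segment, and hence the noise, is therefore small relative to the slope. Convexity of each sample carries this reliable signal out to the bad point. We count gradients only: the method uses the means and covariances of explicit log-concave densities.

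### 3.2 The trace cannot replace $d\sigma^2$

**Proposition 2 (Matching lower bound).** *Let $d\ge32$, $\sigma^2\ge0$ and $\varepsilon>0$. There is a family of problems satisfying the assumptions of Theorem 1, with $GD/\varepsilon\le Cd^3$ and $\tau\le\sigma^2$, such that any gradient method solving all of them uses at least $c\,d(1+\sigma^2/\varepsilon)$ gradients.*

Theorem 1 is thus tight up to logarithms, even if the trace is as small as $\sigma^2$ permits. This family has rarely informative samples. Section 4 shows that a polynomial loss remains under Gaussian noise.

### 3.3 Exponential families

Noise and curvature coincide exactly when an exponential family $p_\theta(dz)\propto e^{\theta^\top z}p_0(dz)$ is fitted by sampling from it. Given a target moment $\bar z$, the objective is
$$f(\theta)=\log\int e^{\theta^\top z}p_0(dz)-\theta^\top\bar z .$$
A draw $z\sim p_\theta$ gives the stochastic gradient $z-\bar z$, whose covariance is $\mathbf H(\theta)$. Here the sampling distribution depends on $\theta$, but our algorithm still applies.

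**Theorem 3 (Moment matching).** *Let $K$ be a convex body of diameter $D$. Suppose that $\|z-\bar z\|\le G$ on the support of $p_0$ and that $\varepsilon\le GD$. Then the problem of minimizing $f$ over $K$ can be solved with $Cd\Lambda^3(1+\Lambda/\varepsilon)$ draws from adaptively chosen $p_\theta$, with no other access to $p_0$.*

The usual guarantee for stochastic gradient is $O(G^2D^2/\varepsilon^2)$ draws. Singh and Vishnoi (2014) gave polynomial bounds using counting oracles.

## 4 Takeuchi's rate and second-order methods

We now turn to additive Gaussian noise, the model of the optimization experiments of Thomas et al. (2020):
$$\ell(\theta,\xi)=f(\theta)+\xi^\top\theta,\qquad\xi\sim\mathcal N(0,\mathbf S),\quad\mathbf S\succ0,\quad\theta\in\mathbb R^d.\tag{1}$$

### 4.1 With the curvature

The following consequence of Stein's identity serves as our benchmark.

**Proposition 4 (Newton's method).** *In model (1), let $f$ be $C^2$ and strongly convex, with $\mathrm{Tr}(\mathbf H^{-1}\mathbf S)\le\tau$ on $L_\varepsilon$. Let $\bar g$ be the average of $n$ stochastic gradients at any point $\theta_0$. Follow the Newton flow $\theta'(s)=-\mathbf H(\theta(s))^{-1}\bar g$ from $\theta(0)=\theta_0$. Then $\theta(1)$ is the empirical minimizer, and it belongs to $L_\varepsilon$ with probability at least $1-\tau/(n\varepsilon)$.*

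With exact Hessians, $\lceil3\tau/\varepsilon\rceil$ samples therefore suffice in any dimension.

### 4.2 Without the curvature

**Theorem 5 (Separation).** *Let $k\ge2$ be an integer, $d\ge\max(2,Ck^3\log d)$ and $\tau\ge C\varepsilon$. There is a family of problems of the form (1), all with the same known covariance $\mathbf S\propto\mathbf I$, with the following properties.*

1. *Each $f$ is $C^\infty$, smooth and strongly convex on $\mathbb R^d$, with condition number at most $Ck^2$.*
2. *We have $\varepsilon<f(0)-f^*\le8\varepsilon$, and $\mathrm{Tr}(\mathbf H(\theta)^{-1}\mathbf S)\le\tau$ whenever $f(\theta)\le f(0)$.*
3. *Every gradient method using at most $c\,k\tau/\varepsilon$ gradients, queried anywhere in $\mathbb R^d$, reaches $L_\varepsilon$ with probability at most $1/10$ on some member of the family.*

The largest admissible $k$ is of order $(d/\log d)^{1/3}$. The loss $k$ is also at least a constant times the square root of the condition number, and hence of $\rho$. Since $\tau/\varepsilon$ is arbitrary, no guarantee of the form
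$$n\le C\tau/\varepsilon+(\text{any function of the dimension and the condition number})$$
can hold for a gradient method on this class. This is consistent with Polyak and Juditsky (1992), who fix the problem and let $\varepsilon\to0$.

The theorem has two restrictions. The trace is bounded on the initial sublevel set, not on all of $\mathbb R^d$. Also, each sample reveals one gradient and no loss value. In model (1), two gradients of one sample would give an exact difference of gradients of $f$, which can replace the Hessian.

The construction hides a valley with $k$ successive directions behind a steep wall. Finding each direction costs a constant fraction of the whole sample size $\tau/\varepsilon$, and the next direction stays invisible until then. Chains and walls come from lower bounds for parallel optimization (Nemirovski, 1994; Bubeck et al., 2019), where one exact gradient reveals a direction. Here we must control gradual learning while keeping $\mathrm{Tr}(\mathbf H^{-1})$ small. For the former we use truncated likelihood ratios, in the spirit of Simchowitz et al. (2018).

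Second-order information is known to help in nonconvex stochastic optimization (Arjevani et al., 2020). We know of no earlier separation of this kind in the noise term for convex problems.

## 5 Conclusion and open questions

For convex losses at finite accuracy, the worst-case cost of gradient methods is governed by $d\,\lambda_{\max}(\mathbf H^{-1}\mathbf S)$. Alignment makes this quantity equal to Takeuchi's trace. Without alignment, the trace can describe the sample size of the empirical minimizer and still underestimate that of every gradient method by a polynomial factor.

We have not determined this factor exactly for additive Gaussian noise. For $\rho$ up to order $(d/\log d)^{2/3}$, our bounds place it between $c\sqrt\rho$ and $\tilde O(\rho)$. We also do not know whether a separation survives when the trace is bounded on all of $\mathbb R^d$. Finally, it would be useful to attain Theorem 1 with iterations as cheap as those of a quasi-Newton method.

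## A Proofs

### A.1 Proof of Theorem 1

Write $X_\pm=\max(\pm X,0)$.

#### A.1.1 Two lemmas

**Lemma 6.** *There is an absolute constant $c_0\in(0,1/10]$ such that every centered log-concave variable $U$ with standard deviation $v\le1$ satisfies $\mathbb E\,e^{c_0U-U_-}\le1-v/200$.*

*Proof.* Assume $v>0$. A centered log-concave variable $Y$ of variance one has density at most $1$, and satisfies $\Pr(Y\le0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). Hence $\mathbb Ee^{c_0U}\le1+Cc_0^2v^2$. Moreover, the event $-4v\le U\le-v/10$ has probability at least $1/e-1/10-e^{-3}\ge1/5$. On that event,
$$e^{c_0U}-e^{c_0U-U_-}\ge e^{-0.4}(1-e^{-v/10})\ge v/20,$$
and elsewhere this difference is nonnegative. The expectation is thus at most $1+Cc_0^2v^2-v/100$, and we take $c_0$ small. ∎

Set $\eta=\varepsilon/(C_1\Lambda)$ for a large constant $C_1$, and $\Lambda'=\log(GD/\eta)=O(\Lambda)$. A *batch gradient* is an average of
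$$m=1+\big\lceil8\sigma^2\Lambda'/(c_0\eta)\big\rceil$$
stochastic gradients at the same point.

**Lemma 7.** *Let $u,\theta\in K$ satisfy $f(u)+2\eta\le\min\{f(\theta),f^*+\varepsilon\}$. Let $g$ be a batch gradient at $\theta$ and $X=g^\top(\theta-u)$. There is $y>0$ such that*
$$\Pr(X<y/2)\le1/8,\qquad\mathbb EX_-\le c_0y/32.\tag{2}$$

*Proof.* Let $\psi(s)=f(u+s(\theta-u))$, and let $s_1\in(0,1]$ be the first point where $\psi=\psi(0)+2\eta$. The segment up to $s_1$ lies in $L_\varepsilon$, and $\psi'(s_1)\ge2\eta$. Let $s_0\ge0$ be the first point where $\psi'\ge\eta$. Then $\psi(s_0)\le\psi(0)+\eta$. Since $\psi'\le GD$,
$$\int_{s_0}^{s_1}\psi'\ge\eta,\qquad\int_{s_0}^{s_1}\frac{\psi''}{\psi'}\le\Lambda'.$$
So some $s\in[s_0,s_1]$ satisfies $\psi''(s)\le\Lambda'y^2/\eta$, where $y=\psi'(s)>0$.

Let $Y$ be the average of $\nabla\ell(u+s(\theta-u),z)^\top(\theta-u)$ over the samples used in $g$. Convexity of each loss gives $X\ge Y$. We have $\mathbb EY=y$ and
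$$\mathrm{Var}\,Y\le\sigma^2\psi''(s)/m\le c_0y^2/8.$$
Chebyshev's inequality gives the first claim. The inequality $Y_-\le(Y-y)^2/(4y)$ gives the second. ∎

#### A.1.2 Finding a good candidate

Let $T=\lceil8000\,d\Lambda'\rceil$, and let $J$ be an odd integer of size $C\Lambda$. Start from $q_0=\mathbf 1_K/\mathrm{vol}(K)$. For $t=0,\dots,T-1$:

1. Let $Z_t=\int q_t$. Let $\theta_t$ and $\Sigma_t$ be the mean and covariance of $q_t/Z_t$, and write $\|g\|_t^2=g^\top\Sigma_tg$.
2. Draw $J$ batch gradients at $\theta_t$, and let $a_t$ be the median of their norms $\|\cdot\|_t$.
3. Draw a new batch gradient $g_t$ at $\theta_t$ and set, with $0/0=0$,
$$U_t(u)=\frac{g_t^\top(\theta_t-u)}{\max(\|g_t\|_t,a_t)},\qquad q_{t+1}=q_t\,e^{c_0U_t-(U_t)_-}.$$

The exponent is concave, so each $q_t$ is log-concave. By induction, $q_t$ is bounded above and below on $K$ by deterministic positive constants. Hence $\Sigma_t^{-1}$ and $U_t$ are bounded, and all expectations below exist.

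Call $a_t$ *typical* if, given the past and $a_t$, both $\{\|g_t\|_t\le a_t\}$ and $\{\|g_t\|_t\ge a_t\}$ have probability at least $1/4$. By Hoeffding's inequality, this fails with probability at most $2e^{-J/8}$. Let $t_*$ be the first $t<T$ at which $a_t$ is not typical or $f(\theta_t)<f^*+3\eta$. Put $t_*=T$ if there is none.

Condition on the past and on $a_t$, on the event $t<t_*$. Under $q_t/Z_t$, the function $U_t$ is centered with standard deviation at most one. That deviation equals one with probability at least $1/4$ over $g_t$. By Lemma 6,
$$\mathbb E\log(Z_{t+1}/Z_t)\le-1/800.\tag{3}$$

Let $\theta^*$ be a minimizer and $K'=\theta^*+\frac{\eta}{GD}(K-\theta^*)$. Each $u\in K'$ has $f(u)\le f^*+\eta$, so Lemma 7 applies to $(u,\theta_t)$. With probability at least $1/8$, we have both $\|g_t\|_t\le a_t$ and $X\ge y/2$. It follows that $a_t>0$ and $\mathbb E\,U_t(u)_+\ge y/(16a_t)$. Also $\mathbb E\,U_t(u)_-\le c_0y/(32a_t)$. Therefore
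$$\mathbb E\big[c_0U_t(u)-U_t(u)_-\big]=c_0\,\mathbb E\,U_t(u)_+-(1+c_0)\,\mathbb E\,U_t(u)_-\ge0.\tag{4}$$

Restricting the integral to $K'$ and applying Jensen's inequality,
$$\log Z_{t_*}\ge-d\Lambda'+\frac1{\mathrm{vol}(K')}\int_{K'}\sum_{t<t_*}\big[c_0U_t(u)-U_t(u)_-\big]\,du.$$
Taking expectations and using (3) and (4) gives $\mathbb Et_*\le800\,d\Lambda'$, so $\Pr(t_*=T)\le1/10$. With probability at least $9/10-2Te^{-J/8}\ge4/5$, some $\theta_t$ satisfies $f(\theta_t)<f^*+3\eta$.

#### A.1.3 Selecting the output

We merge the $T$ candidates by a knockout tournament of line searches; Marsden et al. (2025) use a similar post-processing. There are $R=\lceil\log_2T\rceil$ rounds, and $3(R+1)\eta\le\varepsilon$ if $C_1$ is large.

A match bisects the segment between two points $\lceil\log_2(GD/\eta)\rceil$ times. At each midpoint we draw $J$ batch gradients, and keep the closed half toward which most of them indicate descent. The winner is any point of the last interval.

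Suppose that one entrant of a match in round $i$ has loss at most $f^*+3i\eta$. Let $u$ minimize $f$ on the segment, and let $I$ be the subinterval where $f\le f(u)+2\eta$. If a midpoint lies in $I$, both halves meet $I$. Otherwise Lemma 7 applies, and the vote selects the side containing $I$, except with probability $e^{-J/4}$. If no vote errs, the last interval meets $I$ and has length at most $\eta/G$. The winner then has loss at most $f^*+3(i+1)\eta$.

A union bound over the $R$ matches above the first good candidate shows that the output lies in $L_\varepsilon$ with probability at least $2/3$. The total number of gradients is $O(TJ\Lambda m)=O(d\Lambda^3m)$. ∎

### A.2 Proof of Proposition 2

We reduce to a guessing game, a technique used by Braun et al. (2017). Let $K=[0,d+1]^d$ and let $a$ be uniform on $\{1,\dots,d\}^d$. Let $F$ be the convolution of $\|\theta-a\|_\infty$ with a smooth symmetric density supported in the ball of radius $1/10$. Then $0\le F-\|\theta-a\|_\infty\le1/10$. Set
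$$f=10\varepsilon F^2,\qquad\ell(\theta,z)=zf(\theta)/p,\qquad z\sim\mathrm{Bernoulli}(p),\qquad1/p=1+\sigma^2/(3\varepsilon).$$
These losses are smooth and convex, and $GD/\varepsilon\le Cd^3$. On $L_\varepsilon$ we have $f\le1.1\varepsilon$, so rounding any point of $L_\varepsilon$ gives $a$. Since $\mathbf H\succeq20\varepsilon\nabla F\nabla F^\top$,
$$\mathbf S=(1/p-1)\nabla f\nabla f^\top\preceq2(1/p-1)f\,\mathbf H\preceq\sigma^2\mathbf H\quad\text{on }L_\varepsilon.$$
As $\mathbf S$ has rank at most one, $\tau\le\sigma^2$.

We simulate the oracle with questions of the form "is $a_i=v$?", never asking one whose answer is already known. A sample with $z=0$ needs no question. If $z=1$, scan the pairs $(i,v)$ by decreasing $|\theta_i-v|$ until a true pair is met, say at distance $M$. Each new question succeeds with probability at least $1/d$, so this takes at most $d$ questions in expectation. Then ask the at most $2d$ pairs with distance in $[M-1/5,M]$. The answers determine $F(\theta)$ and $\nabla F(\theta)$. At the end, check the rounded output with at most $d$ questions. A method using $n$ gradients thus costs at most $3dpn+d$ questions in expectation.

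If the method succeeds, every $a_i$ is known. Whatever the order of questions, the ranks at which the true values would be tried are independent and uniform on $\{1,\dots,d\}$. Knowing $a_i$ takes at least its rank minus one questions. These lower bounds sum to a variable of mean $d(d-1)/2$ and variance at most $d^3/12$. By Chebyshev's inequality, it is below $d^2/4$ with probability at most $2/d$. Markov's inequality now bounds the success probability by $12pn/d+6/d$. For $d\ge32$, this reaches $2/3$ only if $n\ge d/(26p)$. ∎

### A.3 Proof of Theorem 3

Sections A.1.2 and A.1.3 use the oracle only through (2), and $f$ is convex and $G$-Lipschitz. Let $y=f(\theta)-f(u)\ge2\eta$. By the definition of $p_\theta$,
$$\mathbb E_{z\sim p_\theta}\,e^{-(z-\bar z)^\top(\theta-u)}=e^{-y}.$$
For a batch of size $m$, this gives $\mathbb Ee^{-mX}=e^{-my}$. Hence $\Pr(X<y/2)\le e^{-my/2}$ and $\mathbb EX_-\le e^{-my}/m$. So (2) holds with $m=\lceil C/\eta\rceil$. ∎

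### A.4 Proof of Proposition 4

The map $\nabla f$ is a diffeomorphism of $\mathbb R^d$, and the flow is given by $\nabla f(\theta(s))=\nabla f(\theta_0)-s\bar g$. Hence $\nabla f(\theta(1))=p$, where $p=-\frac1n\sum_i\xi_i$. This identifies $\theta(1)$ as the empirical minimizer.

Let $\theta_p$ maximize $p^\top\theta-f(\theta)$ over $L_\varepsilon$. As a function of $p$, it is the Lipschitz gradient of a convex function. The optimality conditions give
$$(p-p')^\top(\theta_p-\theta_{p'})\ge(\nabla f(\theta_p)-\nabla f(\theta_{p'}))^\top(\theta_p-\theta_{p'}).$$
Almost everywhere, its symmetric Jacobian $\mathbf A$ therefore satisfies $\mathbf A\succeq\mathbf A\mathbf H(\theta_p)\mathbf A$, which implies $\mathbf A\preceq\mathbf H(\theta_p)^{-1}$. Comparing $\theta_p$ with $\theta^*$ and integrating by parts,
$$\mathbb E[f(\theta_p)-f^*]\le\mathbb E\,p^\top(\theta_p-\theta^*)=\tfrac1n\mathbb E\,\mathrm{Tr}(\mathbf A\mathbf S)\le\tau/n.$$
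With probability at least $1-\tau/(n\varepsilon)$, we have $f(\theta_p)<f^*+\varepsilon$. The constraint is then inactive, so $\theta_p=\theta(1)$. ∎

### A.5 Proof of Theorem 5

After rescaling the loss, we may assume $\varepsilon=1$. Take $\mathbf S=\gamma^2\mathbf I$ with $\gamma^2=\tau/(5d)$.

#### A.5.1 Construction

The family is indexed by orthonormal vectors $w_1,\dots,w_k$. Write $y_l=w_l^\top\theta$, and let $\Pi_j$ be the projection orthogonal to $w_1,\dots,w_j$. Set
$$b=\frac1{10\sqrt k},\qquad\lambda=\frac1{60k^{3/2}},\qquad\mu=k\lambda^2=\frac1{3600k^2}.$$

**The wall.** For $0\le j\le k$, define
$$\begin{aligned}N_j(\theta)&=\min_{u\in\mathbb R_+^j}\Big\{\sqrt{1+\|\theta-\textstyle\sum_lu_lw_l\|^2}+\lambda\sum_lu_l\Big\}\\&=\max\Big\{p^\top\theta+\sqrt{1-\|p\|^2}:\ \|p\|\le1,\ p^\top w_l\le\lambda\text{ for }l\le j\Big\}.\end{aligned}$$
The two forms agree by convex duality. The second objective is $1$-strongly concave, so its maximizer $p_j=\nabla N_j(\theta)$ is unique and $1$-Lipschitz in $\theta$. For the optimal $u$, put $r=\theta-\sum_lu_lw_l$ and $\nu_j=\sqrt{1+\|r\|^2}$. Then
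$$p_j=r/\nu_j,\qquad u_l(\lambda-p_j^\top w_l)=0,\qquad\|\Pi_j\theta\|\le\nu_j\le N_j.\tag{5}$$
Taking $p=0$ or $p=-w_l$ shows that $N_j\ge1$ and that $N_j\ge-y_l$ for every $l\le k$.

**The chain.** For $1\le j\le k$, maximize over probability vectors $\pi\in\mathbb R^j$:
$$M_j(\theta)=\max_\pi\Big\{\sum_{l\le j}\pi_la_l-\frac{b^2}2\|\pi\|^2\Big\},\qquad a_l=-by_l-\frac lk.$$
The gradient $\nabla M_j=-b\sum_l\pi_lw_l$ is $1$-Lipschitz and has norm at most $b$. Let $M_j^0$ be the same expression with $y_j$ replaced by $0$. Both $M_j$ and $M_j^0$ are at most $bN_i$, for every $i$.

**The loss.** Let $\phi(t)=\int_0^t\min(s_+,1)\,ds$, and set
$$\Psi(s,v)=25\phi(s/5)+v+\phi(s-8-v),\qquad F_j=\Psi(N_j,M_j)+\tfrac{3\mu}2\|\theta\|^2.$$
The function $\Psi$ is convex, with $\partial_1\Psi\in[0,6]$ and $\partial_2\Psi\in[0,1]$. The derivative $\partial_1\Psi$ is $2$-Lipschitz in $s$ and $1$-Lipschitz in $v$, and $\partial_2\Psi$ is $1$-Lipschitz in each. It follows that $F_j$ is $3\mu$-strongly convex, that $\nabla F_j$ is $10$-Lipschitz, and that $\|\nabla F_j-3\mu\theta\|\le7$.

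Finally, let $f$ be the convolution of $F_k$ with a smooth symmetric density supported in the ball of radius $1/d$. Then
$$3\mu\mathbf I\preceq\mathbf H\preceq10\,\mathbf I,\qquad0\le f-F_k\le5/d^2,\qquad\|\nabla f-\nabla F_k\|\le10/d.\tag{6}$$
This proves item 1.

#### A.5.2 Directions appear one at a time

Call $\theta$ *$j$-generic* if
$$|y_j|\le b\|\Pi_{j-1}\theta\|\qquad\text{and}\qquad|y_l|\le\lambda\|\Pi_j\theta\|\ \text{ for all }l>j.$$
Define
$$\Gamma_j(\theta)=\partial_1\Psi(N_{j-1},M_j^0)\,p_{j-1}+3\mu\theta.$$
The field $\Gamma_j$ depends only on $w_1,\dots,w_{j-1}$, and $F_j$ depends only on $w_1,\dots,w_j$.

**Lemma 8.** *At a $j$-generic point, $\nabla F_k=\nabla F_j$ and $\|\nabla F_j-\Gamma_j\|\le13b$.*

*Proof.* By (5), $p_j^\top w_l=y_l/\nu_j\le\lambda$ for $l>j$. So $p_j$ is feasible for $N_k$, which gives $N_k=N_j$ and $p_k=p_j$.

Write $\nu=\nu_{j-1}$. Removing the component of $p_{j-1}$ along $w_j$ gives a feasible point for $N_j$, and lowers the objective by at most $y_j^2/\nu$. Thus
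$$0\le N_{j-1}-N_j\le y_j^2/\nu\le b^2\nu\le b^2N_{j-1}.\tag{7}$$
Consider the unit vectors $P_i=(p_i,\sqrt{1-\|p_i\|^2})$. By (5), $(\theta,1)=\nu P_{j-1}+\sum_{l<j}u_l(w_l,0)$, and $u_lw_l^\top(p_{j-1}-p_j)\ge0$ for each $l<j$. Hence
$$N_{j-1}-N_j=(P_{j-1}-P_j)^\top(\theta,1)\ge\tfrac\nu2\|P_{j-1}-P_j\|^2.$$
With (7), this gives $\|p_j-p_{j-1}\|\le\sqrt2\,b$.

Suppose first that $N_{j-1}\ge11$, so that $N_j\ge10$. We have $\nabla\Psi(s,v)=(6,0)$ whenever $s\ge10$ and $v\le s/10$. Therefore $\nabla F_k=\nabla F_j=6p_j+3\mu\theta$ and $\Gamma_j=6p_{j-1}+3\mu\theta$. Both claims follow.

Suppose now that $N_{j-1}<11$. By (5), $|y_l|\le11b$ for all $l\ge j$. For $l>j$, this gives
$$a_l-a_j\le22b^2-1/k\le-b^2.$$
The maximizer in $M_j$ has the form $\pi_l=(a_l-\omega)_+/b^2$, and $\pi_j\le1$ forces $\omega\ge a_j-b^2$. Extended by zeros, it therefore satisfies the optimality conditions for $M_k$. So $M_k$ and $M_j$ share their value and gradient, and $\nabla F_k=\nabla F_j$. Finally, $|N_j-N_{j-1}|\le11b^2$ and $|M_j-M_j^0|\le11b^2$, whence
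$$\|\nabla F_j-\Gamma_j\|\le6\sqrt2\,b+33b^2+b\le13b.\qquad∎$$

#### A.5.3 Values and curvature

At $\theta^\circ=60\sqrt k\sum_lw_l$, we have $N_k\le2$, $M_k\le-6$ and $\mu\|\theta^\circ\|^2=1$. Hence $F_k(\theta^\circ)\le-5/2$.

At a $k$-generic point, (5) and (7) give $|y_k|\le2bN_k$. Choosing $\pi_k=1$ in $M_k$, and using $25\phi(s/5)\ge s/2$ for $s\ge1$, we get
$$F_k\ge N_k/2-2b^2N_k-1-b^2/2\ge-0.53.$$
By (6),
$$f(\theta)>f^*+1\quad\text{at every }k\text{-generic }\theta.\tag{8}$$
This includes $\theta=0$.

Since $\phi(t)\ge t-1/2$, we also have $F_k\ge25\phi(N_k/5)+N_k-17/2\ge-7$, while $F_k(0)\le1/2$. So $f(0)-f^*\le8$, and $f(\theta)\le f(0)$ implies $N_k(\theta)\le4$.

To bound the curvature on this set, let $r=\theta-\sum_{l\le k}u_lw_l$ for arbitrary $u\ge0$. Put $\nu=\sqrt{1+\|r\|^2}$, $p=r/\nu$ and $A(\theta,u)=\nu+\lambda\sum_lu_l$. Since $A\ge\nu$, the second derivative of $A^2/2$ in a direction $(\dot\theta,\dot u)$ is at least
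$$\begin{aligned}\Big(p^\top\dot r+\lambda\sum_l\dot u_l\Big)^2+\|\dot r\|^2-(p^\top\dot r)^2&\ge\tfrac12\|\dot r\|^2-\mu\|\dot u\|^2\\&\ge\tfrac14\|\Pi_k\dot\theta\|^2-2\mu\|\dot\theta\|^2.\end{aligned}$$
The first step uses $(s+t)^2\ge s^2/2-t^2$ and $k\lambda^2=\mu$. The second uses $\|\dot u\|^2\le2\|\dot\theta\|^2+2\|\dot r\|^2$ and $\Pi_k\dot r=\Pi_k\dot\theta$.

Minimizing over $u\ge0$ preserves convexity, so $\frac12N_k^2+\mu\|\theta\|^2-\frac18\|\Pi_k\theta\|^2$ is convex. On the convex set $\{N_k<5\}$, the function $F_k$ is the sum of $\frac12N_k^2+\frac{3\mu}2\|\theta\|^2$ and a convex function. Since $N_k$ is $1$-Lipschitz, convolution gives $\mathbf H\succeq\frac14\Pi_k+\mu\mathbf I$ on $\{N_k\le4\}$. There,
$$\mathrm{Tr}(\mathbf H^{-1}\mathbf S)\le\gamma^2(4d+3600k^3)\le5\gamma^2d=\tau.$$
This proves item 2.

#### A.5.4 Each direction costs a block of samples

Draw $(w_1,\dots,w_k)$ uniformly at random. Let $n_0=\lfloor\gamma^2d/1352\rfloor$. Consider a method making $n=(k-1)n_0$ queries, split into $k-1$ consecutive blocks of length $n_0$. Since $\tau\ge C$, we have $n\ge ck\tau$.

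Let $\mathbb P$ be the joint law of the directions, the method's random seed and the answers. Define a second law $\mathbb Q$ by changing the mean of the answers in block $j$ to
$$\tilde g_j(\theta)=\begin{cases}\nabla F_j(\theta)&\text{if }\|\nabla F_j(\theta)-\Gamma_j(\theta)\|\le13b,\\\Gamma_j(\theta)&\text{otherwise.}\end{cases}$$
We claim that, under $\mathbb Q$, each query $\theta_t$ in block $j$ is $j$-generic with probability at least $1-d^{-2}$. We use the standard bound $\Pr(|w^\top v|>s\|v\|)\le2e^{-ds^2/4}$, valid when $w$ is uniform on the unit sphere of a subspace of dimension at least $d/2$ containing $v$.

Under $\mathbb Q$, the query $\theta_t$ depends on the directions only through $w_1,\dots,w_j$. The conditions on the indices $l>j$ therefore fail with total probability at most $2ke^{-d\lambda^2/4}$.

For the index $j$, let $\mathbb Q'$ agree with $\mathbb Q$ before block $j$ and use the mean $\Gamma_j$ within it. Under $\mathbb Q'$, the query depends on the directions only through $w_1,\dots,w_{j-1}$. The event $E=\{|w_j^\top\theta_t|>b\|\Pi_{j-1}\theta_t\|\}$ thus has $\mathbb Q'(E)\le2e^{-db^2/4}$.

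Up to time $t$, the two laws differ in at most $n_0$ Gaussian answers, whose means differ by at most $13b$. Conditioning on one answer at a time gives
$$\mathbb E_{\mathbb Q'}\Big[\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^2\Big]\le\exp\big(169\,n_0b^2/\gamma^2\big)\le e^{db^2/8}.$$
By Cauchy–Schwarz, $\mathbb Q(E)\le2e^{-db^2/16}$. Since $d\ge Ck^3\log d$, the two failure probabilities sum to at most $d^{-2}$, which proves the claim.

By Lemma 8, $\tilde g_j=\nabla F_k$ at $j$-generic points. Everywhere, $\|\tilde g_j-\nabla F_k\|\le14$. The chain rule for relative entropy and (6) now give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_t\frac{\mathbb E_{\mathbb Q}\|\tilde g_{j(t)}(\theta_t)-\nabla f(\theta_t)\|^2}{2\gamma^2}\le\frac n{\gamma^2}\cdot\frac{196+100}{d^2}\le\frac kd,$$
where $j(t)$ is the block containing $t$.

Under $\mathbb Q$, no answer depends on $w_k$, so the output is $k$-generic with probability at least $1-d^{-2}$. By (8) and Pinsker's inequality, the probability under $\mathbb P$ of returning a point of $L_1$ is at most
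$$d^{-2}+\sqrt{k/(2d)}\le1/10.$$
This is an average over the directions, so the same bound holds for some fixed choice of them. This proves item 3. ∎
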